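# Multiplier Bootstrap-based Exploration under Finite Variance: Sharp Tuning and Exact Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplier Bootstrap-based Exploration (MBE; Wan et al., 2023) explores by acting greedily on randomly weighted data. Its known guarantee requires sub-Gaussian rewards and a large pseudo-reward weight, and gives worst-case regret $O(\sqrt{KT\log T})$. We show that the unmodified algorithm needs only a bound on the reward variance. In this setting its worst-case regret has order exactly $\sqrt{KT\log K}$. We also find the exact constant in its logarithmic regret and, when the weights have variance at least $3/4$, the exact range of tunings for which the regret is logarithmic. A variant that resamples less often attains the minimax rate $\sqrt{KT}$.

## 1 Introduction

Bootstrap methods let a bandit algorithm measure uncertainty from the data instead of from a parametric model. MBE is a simple example: it adds pseudo-rewards to the history, weights all data points at random, and plays the arm with the largest weighted average. Wan et al. (2023, Theorem 5.1) give logarithmic and $O(\sqrt{KT\log T})$ regret bounds for it in sub-Gaussian multi-armed bandits (MAB).

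A data-driven method is most attractive when little is known about the tails. Yet MBE averages untruncated rewards, and such averages concentrate poorly when the tails are heavy. This raises a question:

*For which reward distributions and tuning parameters does MBE work, and how large is its regret?*

**Contribution.** We answer in three parts.

First, we replace the sub-Gaussian assumption by a variance bound, weaken the tuning condition, and improve the worst-case bound to $O(\sqrt{KT\log K})$. We also compute $\lim \operatorname{Reg}_T/\log T$ on every instance.

Second, we prove matching negative results. The factor $\sqrt{\log K}$ cannot be removed, no moment of order below two suffices, and tunings below our threshold give polynomial regret.

Third, we give an anytime variant that is minimax optimal under a variance bound $V$. At the same time, its coefficient of $\log T$ can be brought within any factor $1+\zeta$ of $\sum_k(2V/\Delta_k+2\Delta_k/3)$. The term $2V/\Delta_k$ is unavoidable even for Gaussian rewards. To our knowledge, no earlier algorithm has both guarantees under finite variance.

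**Table 1.** Guarantees in $K$-armed bandits.

| | Rewards | Worst-case regret | Coefficient of $\log T$ |
|---|---|---|---|
| MBE($1/K$) (this paper) | bounded variance | $O(\sqrt{KT})$ | exact; near the Gaussian optimum for small gaps |
| MBE (this paper) | bounded variance | $\Theta(\sqrt{KT\log K})$ | exact |
| MBE (Wan et al., 2023) | sub-Gaussian | $O(\sqrt{KT\log T})$ | correct order |
| $\epsilon$-TS (Jin et al., 2023) | known parametric family | $O(\sqrt{KT})$ | optimal |
| Robust MOSS (Wei and Srivastava, 2020) | bounded second moment; $T$ known | $O(\sqrt{KT})$ | correct order |
| $\mathrm{KL}_{\inf}$-UCB (Agrawal et al., 2021) | bounded raw moment | none given | optimal |

## 2 Related Work

The closest work is Wan et al. (2023). Among other bootstrap algorithms, GIRO (Kveton et al., 2019) was analyzed for Bernoulli rewards, ReBoot (Wang et al., 2020) for Gaussian rewards, and non-parametric Thompson sampling (Riou and Honda, 2020) for bounded rewards. Baudry et al. (2023) adapt the last of these to moment-constrained families. Their guarantees for those families are instance-dependent.

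Heavy tails are usually handled with robust mean estimators (Bubeck et al., 2013). Robust MOSS attains the minimax rate in this way. With a raw second moment $u^2$ and the parameters used in that paper, its bound has a coefficient of about $164u^2/\Delta_k$. Huang et al. (2022) obtain order-optimal rates by methods from adversarial bandits. Divergence-based policies (Agrawal et al., 2021; Baudry et al., 2023) attain the instance-optimal constant, which we do not claim, but we know of no minimax guarantee for them under finite variance.

Several of our tools come from earlier work. The reduction to inverse tail probabilities and the instance behind the $\sqrt{KT\log K}$ lower bound follow Agrawal and Goyal (2017). Randomizing each arm only with probability $1/K$ is due to Jin et al. (2023). Charging underestimation once for all arms follows Audibert and Bubeck (2009). We use the method of mixtures (de la Peña et al., 2004) and the truncation argument of Erdős (1949). Lemma C.2 builds on the integral formula of Nishiyama and Sason (2020). It is related to inequalities of Delyon (2009) and Bercu and Touati (2019) that combine empirical and true variances.

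## 3 Preliminary

**Setup.** There are $K\ge2$ independent arms. Successive pulls of arm $k$ return i.i.d. rewards $R_{k,1},R_{k,2},\dots$ with law $F_k$, mean $\mu_k\in[0,1]$ and variance $V_k\le V$, where $V>0$. Arm 1 is optimal, not necessarily uniquely. Let $\Delta_k=\mu_1-\mu_k$, and let $\Delta_{\min}$ be the smallest positive gap. Write $A_t$ for the arm played in round $t$, and $N_k(t)$ for the number of pulls of arm $k$ in $t$ rounds. The regret is $\operatorname{Reg}_T=\sum_k\Delta_k\mathbb E N_k(T)$.

**Multiplier bootstrap.** Fix $\lambda>0$ and $a=\sigma_\omega^2>0$. In every round, an arm with $s\ge1$ observations draws fresh independent $\mathcal N(1,a)$ weights and computes
$$
\overline Y=\frac{\sum_{i\le s}(\omega_iR_{k,i}+\lambda\omega_i')}{D},\qquad D=\sum_{i\le s}(\omega_i+\lambda\omega_i'+\lambda\omega_i'').
$$
We use the equivalent index $X=(1+2\lambda)\overline Y-\lambda$, which is the sample mean when all weights equal one. Unpulled arms have index $+\infty$, and an arm of largest index is played. This is the algorithm analyzed by Wan et al. (2023).

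**Tail probabilities.** For a level $x\in[-\lambda,1+\lambda]$, put
$$
\tau=\frac{x+\lambda}{1+2\lambda}\in[0,1],\qquad g=g(x)=x-\tau=\frac{\lambda(2x-1)}{1+2\lambda},
$$
and
$$
b_x(y)=a\big[(y-\tau)^2+\lambda^2\tau^2+\lambda^2(1-\tau)^2\big]=a\Big[(y-x+g)^2+\frac{g^2+\lambda^2}2\Big].\tag{1}
$$
Minimizing over $g$ gives
$$
b_x(y)\ge \tfrac a3(y-x)^2+b_*,\qquad b_*=a\lambda^2/2.\tag{2}
$$
Define
$$
B_{k,s}^2=\sum_{i\le s}b_x(R_{k,i}),\qquad Z_{k,s}=\frac{\sum_{i\le s}(x-R_{k,i})}{B_{k,s}},\qquad \kappa=\frac{(1+2\lambda)^2}{2a(1+2\lambda^2)}.
$$

Let $Q_{k,s}$ be the probability that $X>x$, given the first $s$ rewards of arm $k$. This event is $\{UD>0\}$, where
$$
U=\sum_{i\le s}\big[\omega_i(R_{k,i}-\tau)+\lambda(1-\tau)\omega_i'-\lambda\tau\omega_i''\big].
$$
Given the rewards, $U$ is Gaussian with mean $\sum_i(R_{k,i}-x)$ and variance $B_{k,s}^2$. With $\Phi$ the standard normal distribution function, $\mathbb P(U>0)=\Phi(-Z_{k,s})$ and $\mathbb P(D\le0)=d_s:=\Phi(-\sqrt{2\kappa s})$. Therefore
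$$
Q_{k,s}\le\Phi(-Z_{k,s})+d_s,\qquad 1-Q_{k,s}\le\Phi(Z_{k,s})+d_s.\tag{3}
$$
We use the standard bounds
$$
\frac{e^{-z^2/2}}{\sqrt{2\pi}(1+z)}\le\Phi(-z)\le\tfrac12e^{-z^2/2},\qquad z\ge0.\tag{4}
$$

## 4 Multiplier Bootstrap-based Exploration

### 4.1 Failure of lightly weighted pseudo-rewards

Wan et al. (2023) show that MBE can fail when $\lambda=0$. A positive $\lambda$ does not always prevent failure.

**Example 1.** Let $F_1$ have two support points, and let arm 2 always return $\mu_2\in(\frac12,\mu_1)$. Let $G$ be a law on the same two points with mean $m<\frac12$, and suppose that
$$
I:=\frac{(1/2-m)^2}{2\,\mathbb E_G\,b_{1/2}(R)}\le\kappa .
$$
Then $\operatorname{Reg}_T\ge T^{1-\mathrm{KL}(G\|F_1)/I-o(1)}$.

*Proof.* Take $x=\frac12$, fix $I'\in(0,I)$, and let $s=\lceil(\log T)/I'\rceil$. Let $\mathcal E$ be the event that, among the first $s$ rewards of arm 1, the count of each value is within one of $s$ times its $G$-probability. Stirling's formula gives $\mathbb P(\mathcal E)=e^{-s\mathrm{KL}(G\|F_1)+o(s)}$. On $\mathcal E$, (3) and (4) give $Q_{1,s}\le e^{-sI+o(s)}=o(1/T)$.

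The numbers $Q_{2,n}$ are deterministic, and positive by Lemma C.1. By (3), $\sum_n(1-Q_{2,n})<\infty$, so $\pi_0=\prod_{n\ge1}Q_{2,n}>0$.

Suppose that $\mathcal E$ holds and arm 1 has just received its $s$-th pull. With conditional probability at least $\pi_0(1-Q_{1,s})^T$, in every remaining round the index of arm 2 exceeds $\frac12$ and that of arm 1 does not. Hence $\mathbb P(N_1(T)\le s)\ge\pi_0\mathbb P(\mathcal E)/2$ for large $T$. Multiply by $\Delta_2(T-s)$ and let $I'\uparrow I$. ∎

### 4.2 Main algorithm

We analyze a family **MBE($p$)**, with $p\in(0,1]$. In each round:

1. Independently for each previously pulled arm, use the bootstrap index $X$ with probability $p$, and the sample mean otherwise.
2. Give unpulled arms index $+\infty$, and play an arm of largest index.

Thus MBE($1$) is the original algorithm. The probability that an index exceeds $x$ becomes
$$
Q^p_{k,s}=pQ_{k,s}+(1-p)\mathbb I(Z_{k,s}<0),\qquad Q^p_{k,0}=1.
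$$
Example 1 holds for every $p$, since in its proof $Q^p_{1,s}\le Q_{1,s}$ and $Q^p_{2,n}\ge Q_{2,n}$.

### 4.3 Computationally efficient implementation

Let $S_j=\sum_{i\le s}R_{k,i}^j$. The numerator and denominator of $\overline Y$ are jointly Gaussian, with mean and covariance
$$
\begin{pmatrix}S_1+\lambda s\\(1+2\lambda)s\end{pmatrix},\qquad a\begin{pmatrix}S_2+\lambda^2s&S_1+\lambda^2s\\S_1+\lambda^2s&(1+2\lambda^2)s\end{pmatrix}.
$$
So MBE($p$) can be run exactly with three stored numbers per arm and $O(K)$ work per round.

## 5 Regret Analysis

The tuning threshold is expressed through
$$
\psi(r)=\frac{(r-1)^2}{2(r\log r-r+1)},\qquad \beta=\beta(a)=\sup_{r>0}\{\psi(r)-ar\},
$$
where $\psi(0)=\frac12$ and $\psi(1)=1$ by continuity. The function $\beta$ is finite, nonincreasing and at least $\frac12$, and $\beta(\frac13)=\frac23$ (Lemma C.2). We consider three alternative conditions.

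- **(T1)** $a\ge\frac34$ and $a\lambda^2\ge2\beta V$.
- **(T2)** $a\lambda^2\ge2\beta(V+\bar g^2)$, where $\bar g\ge\max_k|g(\mu_k)|$. The choice $\bar g=\frac12$ is always allowed.
- **(T3)** $F_1$ is $\sqrt V$-sub-Gaussian and $a\lambda^2\ge2V$.

A condition holds *strictly* if its inequality for $a\lambda^2$ is strict. Below, $C_0$ is an absolute constant and $C$ depends only on $(\lambda,a,V,\bar g)$. Both may change from line to line.

**Theorem 5.1 (Finite-time regret).** *Suppose that one of (T1)–(T3) holds strictly. For every $T$ and $p\in(0,1]$, MBE($p$) satisfies*
$$
\operatorname{Reg}_T\le C_0\sum_{k:\Delta_k>0}\frac{a(V_k+1+\lambda^2)\log(e+pT\Delta_k^2)+1+V_k}{\Delta_k}+\frac{C}{p\Delta_{\min}}.
$$
*If $p\ge1/K$, it also satisfies*
$$
\operatorname{Reg}_T\le C\sqrt{KT\log(e+pK)}.
$$
*The last bound is $O(\sqrt{KT\log K})$ for MBE and $O(\sqrt{KT})$ for MBE($1/K$).*

The hypotheses of Wan et al. (2023, Theorem 5.1) imply (T3) strictly, with $V=1$ and $a\lambda^2>64$. Every case covered there is therefore covered here.

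**Theorem 5.2 (Exact asymptotic regret).** *Suppose that one of (T1)–(T3) holds, possibly with equality, and let $g_1=g(\mu_1)$. For every $p\in(0,1]$ and every suboptimal arm $k$,*
$$
\lim_{T\to\infty}\frac{\mathbb EN_k(T)}{\log T}=\max\left\{\frac{2a\big[V_k+(\Delta_k-g_1)^2+(g_1^2+\lambda^2)/2\big]}{\Delta_k^2},\ \frac1\kappa\right\}.
$$

**Theorem 5.3 (Sharpness).** *Fix $\lambda,a>0$ and $p\in(0,1]$.*

1. *If $a\lambda^2<2\beta V$, there are $\alpha>0$ and a two-armed instance with variances at most $V$ such that $\operatorname{Reg}_T\ge T^\alpha$ for all large $T$.*
2. *If $a\lambda^2<2(1-a)V$, such an instance exists with $\sqrt V$-sub-Gaussian arms.*
3. *Replace the variance bound by $\mathbb E|R_{k,1}-\mu_k|^\nu\le1$, where $\nu\in[1,2)$. For every $\alpha<1$, some two-armed instance has $\operatorname{Reg}_T\ge T^\alpha$ for all large $T$.*
4. *If $p=1$ and $T\ge K\ge2$, some instance with deterministic rewards has $\operatorname{Reg}_T\ge c\min\{T,\sqrt{KT\log K}\}$, where $c>0$ depends only on $(\lambda,a)$.*

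In particular, for $\sigma_\omega^2\ge\frac34$, MBE has logarithmic regret on every instance with variances at most $V$ **if and only if**
$$
\lambda^2\sigma_\omega^2\ge2\beta(\sigma_\omega^2)V .
$$

**Corollary 5.4.** *For all $V,\zeta>0$ there are $h,\lambda>0$ with the following property. Run MBE($1/K$) with $a=\frac13$ on the rescaled rewards $\frac12+h(R-\frac12)$. On every instance with variances at most $V$,*
$$
\operatorname{Reg}_T\le C_{V,\zeta}\sqrt{KT}\quad\text{for all }T,
$$
*and*
$$
\lim_{T\to\infty}\frac{\operatorname{Reg}_T}{\log T}\le(1+\zeta)\sum_{k:\Delta_k>0}\Big(\frac{2V_k+4V}{3\Delta_k}+\frac{2\Delta_k}3\Big).
$$

The first summand is at most $2V/\Delta_k$, the lower bound of Lai and Robbins (1985) for Gaussian arms of variance $V$.

**Technical challenges.** There are two. First, the denominator $D$ can be negative. The anti-concentration step of Wan et al. (2023) identifies $\{X>x\}$ with $\{U>0\}$, which is valid only when $D>0$. We compare the two events by a geometric argument (Lemma C.1) and use none of their lemmas.

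Second, under finite variance the sample mean has no exponential tail bound. However, an outlier that depresses the mean also enlarges the bootstrap variance. We exploit this by bounding the inverse exploration probability by a mixture of exponentials of i.i.d. sums, which can be summed over all sample sizes in closed form (Lemma B.2).

**Tuning parameters.** Take $V=\sigma_\omega=1$. The earlier theorem requires $\lambda\ge5+2\sqrt5\approx9.47$, and its coefficient of $(\log T)/\Delta_k$ there is about $7\times10^7$. Numerically $\beta(1)\approx0.5144$, so the true threshold for the finite-variance class is $\lambda\approx1.014$. At $\lambda=1.02$, the asymptotic coefficient is below $4.1$. For rewards in $[0,1]$, (T1) also covers $\lambda=0.5$ and $\sigma_\omega^2=1.5$, a setting that Wan et al. (2023) used in experiments without a guarantee.

## 6 Conclusion

A variance bound is enough for MBE, although the algorithm truncates nothing, and no lower moment is enough. We determined its worst-case order and its asymptotic constant, and showed that less frequent resampling makes it minimax optimal.

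Some questions remain. For $a<\frac34$, we locate the critical value of $a\lambda^2$ only between $2\beta V$ and $2\beta(V+\frac14)$. The constant $C$ is not optimized. Non-Gaussian weights and contextual models are outside our analysis.

## Appendix A: Main Proof

### A.1 Proof of Theorems 5.1 and 5.2

**Step 0: Decomposition.** Among the first $T$ rounds, let $L(x)$ count those in which every index is at most $x$. Let $H_k(x)$ count those in which arm $k$ is played with an index above $x$. The played arm has the largest index, so each pull of arm $k$ is counted by $L(x)$ or by $H_k(x)$.

**Step 1: Bounding $L$.** Let $\min_k\mu_k\le x<\mu_1$. Under a strict condition, Lemmas B.1 and B.2 give
$$
\mathbb EL(x)\le\frac{C}{p(\mu_1-x)^2}.\tag{5}
$$
If the condition holds with equality, they still bound $\mathbb EL(x)$ uniformly in $T$.

**Step 2: Bounding $H_k$.** For $\Delta_k>0$, apply Lemma B.3 at $x_k=\mu_1-\Delta_k/2$ with $\eta=\frac12$ and $\Lambda=\log(e+pT\Delta_k^2)$. In its notation,
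$$
\bar b\le a(V_k+1+\lambda^2),\qquad 1/\kappa\le2a,\qquad pTe^{-\Lambda}\le\Delta_k^{-2},\qquad \mathbb E\min\{nW,W^2\}\le n.
$$
Since $\Delta_k\le1$, we obtain
$$
\Delta_k\mathbb EH_k(x_k)\le C_0\frac{a(V_k+1+\lambda^2)\log(e+pT\Delta_k^2)+1+V_k}{\Delta_k}.\tag{6}
$$

Next fix any arm $k$ and any $x\in(\mu_k,1+\lambda]$, and take $\Lambda=\log T$. Dominated convergence gives $\mathbb E\min\{nW,W^2\}=o(n)$. Letting $T\to\infty$ and then $\eta\downarrow0$ yields
$$
\limsup_{T\to\infty}\frac{\mathbb EH_k(x)}{\log T}\le c_k(x):=\max\Big\{\frac{2\,\mathbb Eb_x(R_{k,1})}{(x-\mu_k)^2},\frac1\kappa\Big\}.\tag{7}
$$

**Step 3: Aggregating the bounds.** Fix $\Delta>0$. For $j\ge0$, group the arms with $\Delta_k\in[2^j\Delta,2^{j+1}\Delta)$. A pull from this group that is not counted by its $H_k(x_k)$ is counted by $L(\mu_1-2^{j-1}\Delta)$. If the group is nonempty, (5) applies at that level, and these pulls cost at most $8C2^{-j}/(p\Delta)$ in total. Summing over $j$,
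$$
\operatorname{Reg}_T\le T\max_{k:\Delta_k<\Delta}\Delta_k+\sum_{k:\Delta_k\ge\Delta}\Delta_k\mathbb EH_k(x_k)+\frac{C}{p\Delta}.\tag{8}
$$
Taking $\Delta=\Delta_{\min}$ and using (6) proves the first bound of Theorem 5.1.

For the second, put $\ell=\log(e+pK)$ and $\Delta=\sqrt{K\ell/T}$. The function $u\mapsto\log(e+pTu^2)/u$ is decreasing, because $\log y>2(1-e/y)$ for $y\ge e$. Also $\log(e+pK\ell)\le2\ell$. Hence (8) is at most
$$
T\Delta+\frac{CK\ell}{\Delta}+\frac C{p\Delta}\le C\sqrt{KT\ell}\qquad\text{when }p\ge1/K .
$$

**Step 4: The exact constant.** Fix a suboptimal arm $k$. By (1), the claimed limit is $c_k(\mu_1)$, and $c_k$ is continuous at $\mu_1$. Steps 0 and 1 together with (7), for $x\uparrow\mu_1$, give $\limsup\mathbb EN_k(T)/\log T\le c_k(\mu_1)$.

For the lower bound, fix $x\in(\mu_1,1+\lambda]$ and $\eta\in(0,1)$, and let $\Sigma_T=\sum_{t\le T}Q^p_{k,N_k(t-1)}$. Whenever the index of arm $k$ exceeds $x$, so does that of the played arm. By (7),
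$$
\mathbb E\Sigma_T\le\sum_j\mathbb EH_j(x)=O(\log T).
$$

The strong law gives $Z_{k,s}/\sqrt s\to(x-\mu_k)/\sqrt{\mathbb Eb_x(R_{k,1})}$ almost surely. By Lemma C.1 and (4), there is therefore an almost surely positive random variable $\xi$ such that
$$
Q^p_{k,s}\ge\xi e^{-(1+\eta)s/c_k(x)}\qquad\text{for all }s\ge0 .
$$
On the event $\{N_k(T)\le(1-\eta)c_k(x)\log T\}$, this gives $\Sigma_T\ge\xi T^{\eta^2}$. Since $\Sigma_T/T^{\eta^2}\to0$ in probability, the probability of that event tends to zero. Thus $\liminf\mathbb EN_k(T)/\log T\ge(1-\eta)c_k(x)$. Let $\eta\downarrow0$ and $x\downarrow\mu_1$. ∎

### A.2 Proof of Theorem 5.3

**Parts 1 and 3.** Fix $r>0$ with $r\ne1$, and let $q\downarrow0$. Set $\mu_1=\frac12+2q$ and $\mu_2=\frac12+q$. Arm 2 is deterministic, and arm 1 returns
$$
\mu_1+\operatorname{sign}(1-r)\sqrt{V/q}\,(\xi-q),\qquad\xi\sim\mathrm{Bernoulli}(q),
$$
which has variance at most $V$. Let $G$ be the law of the same expression when $\xi\sim\mathrm{Bernoulli}(rq)$. Its mean is $\mu_1-|1-r|\sqrt{Vq}$, which is below $\frac12$ for small $q$, and its variance tends to $rV$. Hence
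$$
\mathrm{KL}(G\|F_1)\sim q(r\log r-r+1),\qquad I\sim\frac{(1-r)^2Vq}{2a(rV+\lambda^2/2)}.
$$
In particular $I\le\kappa$ for small $q$, and
$$
\frac{\mathrm{KL}(G\|F_1)}{I}\longrightarrow\frac{ar+a\lambda^2/(2V)}{\psi(r)}.\tag{9}
$$
If $a\lambda^2<2\beta V$, this limit is below one for some $r\ne1$, and Example 1 gives part 1.

For part 3, choose $r$ small and the auxiliary parameter $V$ large, so that (9) is below $1-\alpha$. The centered $\nu$-th moment of arm 1 is at most $2V^{\nu/2}q^{1-\nu/2}$, which is at most one for small $q$.

**Part 2.** Set $\mu_1=\frac12+2q^2$ and $\mu_2=\frac12+q^2$. Let arm 1 return $\mu_1\pm\sqrt V$ with equal probabilities, and let $G$ put mass $(1+q)/2$ on the lower value. As $q\downarrow0$,
$$
\mathrm{KL}(G\|F_1)\sim\frac{q^2}2,\qquad I\sim\frac{q^2V}{2a(V+\lambda^2/2)}.
$$
The ratio tends to $a+a\lambda^2/(2V)<1$, so Example 1 applies.

**Part 4.** Let $\Delta=\frac14\min\{1,\sqrt{b_*K\log K/T}\}$. Arm 1 always returns $\frac12+\Delta$, and all other arms return $\frac12$. Take $x=\frac12+2\Delta$.

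In any round after the first $K$, at least $(K-1)/2$ suboptimal arms have $s\le4T/K$ observations. For each of them, $Z_{k,s}\le2\Delta\sqrt{s/b_*}\le\sqrt{\log K}$. By Lemma C.1, their indices exceed $x$ independently, each with probability at least $c_\lambda\Phi(-\sqrt{\log K})$.

By (4), $\inf_{K\ge2}(K-1)\Phi(-\sqrt{\log K})>0$. So the probability that one of these indices exceeds $x$ is bounded below by a positive constant. Independently, the index of arm 1 is at most $x$ with probability at least $c_\lambda$. Each such round therefore costs at least $c\Delta$ in expectation. The first $K$ rounds cost $(K-1)\Delta$, and the claim follows. ∎

### A.3 Proof of Corollary 5.4

Take $h\in(0,\frac13)$ and $\lambda^2=4h^2V/(1-5h^2)$. The rescaled rewards have variances at most $h^2V$, and $\bar g=h\lambda$ is allowed. Since $\beta(\frac13)=\frac23$ and $\lambda^2>4h^2(V+\lambda^2)$, condition (T2) holds strictly. Theorem 5.1 gives the first claim.

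In Theorem 5.2, $1/\kappa\le\frac23$. In terms of the original gaps and variances, the other entry of the maximum is
$$
\frac{2}{3\Delta_k^2}\Big[V_k+\Big(\Delta_k-\frac{g_1}h\Big)^2+\frac{g_1^2+\lambda^2}{2h^2}\Big].
$$
As $h\downarrow0$, we have $|g_1|/h\le\lambda\to0$ and $\lambda^2/(2h^2)\to2V$. So the bracket tends to $V_k+\Delta_k^2+2V\ge2V$, uniformly over instances. A sufficiently small $h$, depending only on $V$ and $\zeta$, gives the second claim. ∎

## Appendix B: Lemmas on Bounding Regret Components

### B.1 Lemmas on bounding $L$

Fix $x$ with $\min_k\mu_k\le x<\mu_1$. Write $\varepsilon=\mu_1-x$, $R=R_{1,1}$, $b=b_x(R)$, and
$$
\ell_\theta(y)=\theta(x-y)-\tfrac12\theta^2b_x(y),\qquad M(\theta)=\mathbb Ee^{\ell_\theta(R)}.
$$

**Lemma B.1.** *Under any of (T1)–(T3), there is $c>0$ such that $M(\theta)\le e^{-c\theta(\varepsilon+\theta)}$ for all $\theta>0$. If the condition is strict, $c$ depends only on $(\lambda,a,V,\bar g)$.*

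*Proof.* Put $z=\theta(x-R)$. By (2), $\ell_\theta(R)\le z-az^2/6-\theta^2b_*/2$. The smooth function $e^{z-az^2/6}$ is at most $e^{3/(2a)}$, and it is at most $1+z+C_az^2$ for some $C_a$. With $C_1=C_a(V+1)$,
$$
\log M(\theta)\le-\theta\varepsilon+C_1\theta^2,\qquad \log M(\theta)\le\frac3{2a}-\frac{\theta^2b_*}2.\tag{10}
$$

Let $\eta_0\ge0$ equal $b_*-\beta V$, $b_*-\beta(V+\bar g^2)$ or $b_*-V$ under (T1), (T2) or (T3), respectively. We claim that
$$
\log M(\theta)<-\eta_0\theta^2/2.\tag{11}
$$
Under (T3), this follows from $M(\theta)\le\exp\{-\theta\varepsilon+\theta^2(V-b_*)/2\}$.

Otherwise define $G$ by $dG/dF_1=e^{\ell_\theta}/M(\theta)$, so that
$$
\log M(\theta)=\mathbb E_G\ell_\theta-\mathrm{KL}(G\|F_1).
$$
This density is bounded, so $G$ has a finite variance $w$. Write its mean as $x-u$. By (1),
$$
\mathbb E_Gb=a\big[w+(u-g)^2+g^2/2\big]+b_* .
$$
Let $\gamma$ be as in Lemma C.2, and let $S=aw+\beta V>0$.

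- Under (T1), $a[(u-g)^2+g^2/2]\ge au^2/3\ge\gamma u^2$.
- Under (T2), $|g|\le\bar g$ because $g$ is affine, and $a(u-g)^2+\beta g^2\ge\frac{a\beta}{a+\beta}u^2\ge\gamma u^2$.

In both cases $\mathbb E_Gb\ge S+\gamma u^2+\eta_0$. Therefore
$$
\mathbb E_G\ell_\theta+\eta_0\theta^2/2\le\theta u-\theta^2(S+\gamma u^2)/2 .
$$
If $u\le0$, the right side is negative. If $u>0$, it is at most
$$
\frac{u^2}{2(S+\gamma u^2)}<\frac{(u+\varepsilon)^2}{2(S+\gamma(u+\varepsilon)^2)}\le\mathrm{KL}(G\|F_1),
$$
by Lemma C.2. This proves (11).

If $\eta_0>0$, set $c=\eta_0/(\eta_0+2C_1+2)$. Adding $c$ times the first bound in (10) to $1-c$ times (11) gives the result.

If $\eta_0=0$, the function $-\log M(\theta)/[\theta(\varepsilon+\theta)]$ is continuous and positive on $(0,\infty)$. By (10), its lower limits at $0$ and $\infty$ are positive. Hence so is its infimum. ∎

**Lemma B.2.** *If $M(\theta)\le e^{-c\theta(\varepsilon+\theta)}$ for all $\theta>0$, then $\mathbb EL(x)\le C'/(p\varepsilon^2)$, where $C'$ depends only on $(\lambda,a,V,c)$.*

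*Proof.* Condition on the history before round $t$. Let $q=Q^p_{1,N_1(t-1)}$, and let $q'$ be the probability that all other indices are at most $x$. The round is counted by $L(x)$ with probability $(1-q)q'$, while $A_t=1$ with probability at least $qq'$. Each value of $N_1(t-1)$ occurs at most once together with $A_t=1$. Hence
$$
\mathbb EL(x)\le\sum_{s\ge1}\mathbb E\big[1/Q^p_{1,s}-1\big].
$$

Let $J(z)=\Phi(z)/\Phi(-z)$. If $Z_{1,s}<0$, then $Q^p_{1,s}\ge Q_{1,s}$ and $\Phi(-Z_{1,s})\ge\frac12$. If $Z_{1,s}\ge0$, then $Q^p_{1,s}=pQ_{1,s}$ and $\Phi(Z_{1,s})\ge\frac12$. In both cases, (3) and Lemma C.1 give
$$
\frac1{Q^p_{1,s}}-1\le\frac{2}{pc_\lambda}\big[J(Z_{1,s})+d_s\big].
$$
Since $\sum_sd_s\le1/(2\kappa)$ and $\varepsilon\le1$, it remains to bound $\sum_s\mathbb EJ(Z_{1,s})$.

Substituting $t=\theta B_{1,s}$ in Lemma C.3 gives
$$
J(Z_{1,s})\le19\int_0^\infty\theta^3B_{1,s}^4\exp\Big\{\sum_{i\le s}\ell_\theta(R_{1,i})\Big\}d\theta .
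$$
Let $M_j=\mathbb E[b^je^{\ell_\theta(R)}]$. Expanding $B_{1,s}^4$ and using independence,
$$
\mathbb E\Big[B_{1,s}^4e^{\sum_{i\le s}\ell_\theta(R_{1,i})}\Big]=sM_2M^{s-1}+s(s-1)M_1^2M^{s-2}.
$$
By Tonelli's theorem,
$$
\sum_{s\ge1}\mathbb EJ(Z_{1,s})\le19\int_0^\infty\frac{\theta^3M_2}{(1-M)^2}\,d\theta+38\int_0^\infty\frac{\theta^3M_1^2}{(1-M)^3}\,d\theta.\tag{12}
$$

The hypothesis implies $(1-M)^{-1}\le1+[c\theta(\varepsilon+\theta)]^{-1}$. By (2),
$$
\ell_\theta(R)\le\frac{(x-R)^2}{b}-\frac{\theta^2b}4\le\frac3a-\frac{\theta^2b}4 .
$$
So the first integral in (12) is at most
$$
e^{3/a}\,\mathbb E\Big[b^2\int_0^\infty\Big(2\theta^3+\frac{2\theta}{c^2\varepsilon^2}\Big)e^{-\theta^2b/4}d\theta\Big]=e^{3/a}\Big(16+\frac{4\mathbb Eb}{c^2\varepsilon^2}\Big).
$$
The second is at most
$$
e^{6/a}(\mathbb Eb)^2\int_0^\infty\Big(4\theta^3+\frac4{c^3(\varepsilon+\theta)^3}\Big)e^{-\theta^2b_*/2}d\theta\le e^{6/a}(\mathbb Eb)^2\Big(\frac8{b_*^2}+\frac2{c^3\varepsilon^2}\Big).
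$$
Finally, $\mathbb Eb\le a(V+1+\lambda^2)$. ∎

### B.2 Lemma on bounding $H_k$

**Lemma B.3.** *Let $x\in(\mu_k,1+\lambda]$, $\varepsilon=x-\mu_k$, $\bar b=\mathbb Eb_x(R_{k,1})$ and $W=b_x(R_{k,1})/\bar b$. For $\Lambda>0$ and $\eta\in(0,\frac12]$, put $n=2\bar b\Lambda/[(1-\eta)\varepsilon]^2$. Then*
$$
\mathbb EH_k(x)\le1+pTe^{-\Lambda}+\max\Big\{(1+\eta)n,\frac\Lambda\kappa\Big\}+\frac{C_0}{\eta^2}\Big(\frac{V_k}{\varepsilon^2}+\mathbb E\min\{nW,W^2\}\Big).
$$

*Proof.* Call a sample size $s$ *good* if
$$
s\ge\max\{(1+\eta)n,\Lambda/\kappa\},\qquad\sum_{i\le s}(R_{k,i}-\mu_k)\le\eta\varepsilon s,\qquad B_{k,s}^2\le\bar bs^2/n .
$$
For good $s$ we have $Z_{k,s}\ge\sqrt{2\Lambda}$, so (3) and (4) give $Q^p_{k,s}\le pe^{-\Lambda}$. Rounds in which arm $k$ has a good sample size thus contribute at most $pTe^{-\Lambda}$ to $\mathbb EH_k(x)$.

Every other sample size, including zero, contributes at most one pull. The first requirement fails for at most $1+\max\{(1+\eta)n,\Lambda/\kappa\}$ sizes. The expected number of further sizes that fail the second or third requirement is bounded by Lemma C.4, with $h=\eta\varepsilon$. ∎

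## Appendix C: Technical Lemmas

**Lemma C.1 (Ratio of Gaussians).** *Let $c_\lambda=\lambda/(2\pi\sqrt{1+2\lambda^2})$. For any observed rewards and any $x\in[-\lambda,1+\lambda]$,*
$$
Q_{k,s}\ge c_\lambda\max\{\Phi(-Z_{k,s}),d_s\}.
$$
*If $Z_{k,s}\ge0$, then also $1-Q_{k,s}\ge c_\lambda$.*

*Proof.* Let $\mathbf u,\mathbf d\in\mathbb R^{3s}$ be the coefficient vectors of $U$ and $D$. The $\omega'$ block contributes nonnegatively to $\langle\mathbf u,\mathbf d\rangle$, and the $\omega''$ block contributes nonpositively. Dropping one block or the other and applying Cauchy–Schwarz gives $|\langle\mathbf u,\mathbf d\rangle|\le|\mathbf u|\sqrt{s(1+\lambda^2)}$. Since $|\mathbf d|^2=s(1+2\lambda^2)$, the angle between the two vectors has sine at least $2\pi c_\lambda$. In the plane they span, the lines $U=0$ and $D=0$ therefore bound four wedges, each of opening at least $2\pi c_\lambda$.

The projection of the weights onto this plane is an isotropic Gaussian with nonzero mean. Measure its polar angle $\alpha\in[-\pi,\pi]$ from the direction of the mean. At each radius the density increases with $\cos\alpha$, so the density of $\alpha$ is even and nonincreasing in $|\alpha|$. Consequently, any of the four wedges whose closure contains the mean has probability at least $c_\lambda$. This settles the case $Z_{k,s}<0$, where the mean lies in $\{U>0,D>0\}$, and also the last assertion.

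If $Z_{k,s}\ge0$, the mean lies in $\mathcal W=\{U\le0,D>0\}$. Write its angular range as $[-\alpha_-,\alpha_+]$, with $\alpha_\pm\ge0$, and let $\varphi=\pi-\alpha_--\alpha_+$. Then $\{UD>0\}$ corresponds to
$$
(\alpha_+,\alpha_++\varphi)\cup(-\alpha_--\varphi,-\alpha_-)\subset[-\pi,\pi].
$$
By monotonicity, these two arcs carry at least a fraction $\varphi/\pi$ of the mass of $(\alpha_+,\pi]$ and $[-\pi,-\alpha_-)$, respectively. Hence $Q_{k,s}\ge2c_\lambda\mathbb P(\mathcal W^c)$. The set $\mathcal W^c$ contains both $\{U>0\}$ and $\{D\le0\}$. ∎

**Lemma C.2 (Relative entropy and variances).** *The quantity $\beta(a)$ is finite, and $\beta(\frac13)=\frac23$. Let $F$ have variance at most $V$, let $G\ll F$ have variance $w<\infty$, and let their means differ by $\delta$. Then*
$$
\mathrm{KL}(G\|F)\ge\frac{\delta^2}{2(aw+\beta V+\gamma\delta^2)},\qquad\gamma=\min\Big\{\frac14,\frac{a\beta}{a+\beta}\Big\}.
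$$

*Proof.* Put $l_r(t)=(1-t)r+t$. Direct integration gives, for $r\ge0$,
$$
r\log r-r+1=\int_0^1\frac{t(r-1)^2}{l_r(t)}\,dt,\qquad\frac1{\psi(r)}=\int_0^1\frac{2t}{l_r(t)}\,dt.\tag{13}
$$
Thus $\psi'(r)=\psi(r)^2\int_0^12t(1-t)l_r^{-2}dt$, which tends to infinity as $r\downarrow0$. Also $\psi(r)/r\to0$ as $r\to\infty$. So the supremum defining $\beta$ is attained at some $r>0$ with $\psi'(r)=a$. Jensen's inequality gives $\psi(y)\le\int_0^12t\,l_y\,dt=(y+2)/3$, with equality at $y=1$. Hence $\beta(\frac13)=\frac23$.

Let $h=dG/dF$. The mixture $(1-t)G+tF$ has density $l_h(t)$ with respect to $F$, some mean $m_t$, and variance at most
$$
v_t=(1-t)w+tV+t(1-t)\delta^2 .
$$
By Cauchy–Schwarz,
$$
\delta^2=\big(\mathbb E_F[(R-m_t)(h-1)]\big)^2\le v_t\,\mathbb E_F\frac{(h-1)^2}{l_h(t)}.
$$
Together with (13), this gives $\mathrm{KL}(G\|F)\ge\delta^2\int_0^1t/v_t\,dt$, as in Nishiyama and Sason (2020).

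Now take $f=\psi(r)/l_r$ at the maximizing $r$, so that $\int_0^12tf\,dt=1$. A second application of Cauchy–Schwarz gives
$$
\mathrm{KL}(G\|F)\ge\frac{\delta^2}{2\int_0^12tf^2v_t\,dt}.
$$
In this integral, the coefficient of $w$ is $\int2t(1-t)f^2=\psi'(r)=a$. Since $\int2tf^2l_r=\psi(r)$, the coefficient of $V$ is $\int2t^2f^2=\psi(r)-ar=\beta$.

It remains to bound $\Gamma=\int2t^2(1-t)f^2$, the coefficient of $\delta^2$. Jensen's inequality for $t(1-t)$ under the density $2tf^2/(a+\beta)$ gives $\Gamma\le a\beta/(a+\beta)$. Moreover, $u(t)=tf(t)$ is increasing and has integral $\frac12$, so
$$
\Gamma=2\int_0^1u(t)^2(1-t)\,dt\le2\int_0^1u(t)\int_t^1u(t')\,dt'\,dt=\frac14 .\qquad∎
$$

**Lemma C.3 (Gaussian odds).** *For every real $z$,*
$$
\frac{\Phi(z)}{\Phi(-z)}\le19\int_0^\infty t^3e^{tz-t^2/2}\,dt .
$$

*Proof.* For $z\ge0$, the left side is at most $\sqrt{2\pi}(1+z)e^{z^2/2}$ by (4). The integral over $[z+1,z+2]$ is at least $(1+z)e^{z^2/2-2}$.

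For $z<0$, the left side is at most $e^{-z^2/2}\le e^{z+1/2}$. The integral over $[0,1]$ is at least $e^{z-1/2}/4$. Both $\sqrt{2\pi}e^2$ and $4e$ are below 19. ∎

**Lemma C.4 (Summed deviation probabilities).**

1. *If the $\xi_i$ are i.i.d. with mean zero and variance $v$, and $h>0$, then*
$$
\sum_{s\ge1}\mathbb P\Big(\sum_{i\le s}\xi_i>hs\Big)\le\frac{C_0v}{h^2}.
$$
2. *If the $W_i\ge0$ are i.i.d. with mean one, $n>0$ and $\eta\in(0,1]$, then*
$$
\sum_{s\ge(1+\eta)n}\mathbb P\Big(\sum_{i\le s}W_i>\frac{s^2}n\Big)\le\frac{12}{\eta^2}\,\mathbb E\min\{nW_1,W_1^2\}.
$$

*Proof.* For $m>0$ we have $\sum_{s\ge m}s^{-3}\le3/(2m^2)$. Using this directly, and also after splitting the sum at $s=u$, gives
$$
\sum_{s\ge m}s\min\{1,u^4/s^4\}\le3\min\{u^2,u^4/m^2\},\qquad u\ge0.\tag{14}
$$

For part 1, we may assume $v>0$. The terms with $s<2v/h^2$ contribute at most $2v/h^2$. For the other terms, let $y=hs$ and $\xi_i'=\xi_i\mathbb I(|\xi_i|\le y)$. Then $|s\mathbb E\xi_1'|\le sv/y\le y/2$. The centered sum of the $\xi_i'$ has fourth moment at most $16s\,\mathbb E(\xi_1')^4+3s^2v^2$. A union bound and Markov's inequality give
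$$
\mathbb P\Big(\sum_{i\le s}\xi_i>y\Big)\le256\,s\,\mathbb E\min\Big\{1,\frac{\xi_1^4}{h^4s^4}\Big\}+\frac{48v^2}{h^4s^2}.
$$
By (14), the first terms sum to at most $768v/h^2$. The second terms, over $s\ge2v/h^2$, sum to at most $48v/h^2$.

For part 2, let $y=s^2/n$, so that $y-s\ge\eta y/2$. The variables $W_i\mathbb I(W_i\le y)$ have mean at most one. A union bound and Chebyshev's inequality give
$$
\mathbb P\Big(\sum_{i\le s}W_i>y\Big)\le s\,\mathbb P(W_1>y)+\frac{4s\,\mathbb E[W_1^2\mathbb I(W_1\le y)]}{\eta^2y^2}\le\frac{4s}{\eta^2}\,\mathbb E\min\Big\{1,\frac{(nW_1)^2}{s^4}\Big\}.
$$
Apply (14) with $u=\sqrt{nW_1}$ and $m=n$. ∎
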